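# Subsampling Algorithms for Many Least Squares Regressions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of fitting a whole family of least squares models to one large data set ($n\gg p$), each to within its statistical error. Our algorithm, *Ellipsoid Subsampling* (EllS), subsamples each direction of the covariance matrix at its own rate. Its leading cost is $O(np\Gamma)$, where $\Gamma\in[1,p+1]$ is the least trace of an ellipsoid containing the normalized residuals of the models. For every nested family with $R^2$ bounded away from one, $\Gamma=O(\log^2p)$, and Strassen multiplication removes the logarithms from the cost. In particular, when $n$ exceeds $p^2$ by logarithmic factors, all $p$ nested regressions can be fitted in $O(np)$ time on sub-Gaussian data, and after one Randomized Hadamard transform on arbitrary data. We also show that $\Gamma$ is the right parameter. Near any Gaussian distribution, and for large $n$, a family of large subset models needs $\Theta(n\Gamma)$ adaptive linear measurements of the data.

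## 1 Introduction

Ordinary Least Squares (OLS) is seldom run only once on a data set. Analysts add covariates in order, compare subsets, or trace a regularization path. The classical method is well suited to this. It spends $O(np^2)$ floating point operations (FLOPS) on the covariance matrix, after which no submodel needs the data again.

Dhillon, Lu, Foster and Ungar [1] showed that a single regression can avoid this expense. Their Full Subsampling (FS) estimator uses a fraction $r$ of the rows. Covariance Subsampling (CovS) also computes $\mathbf X^\top\mathbf Y$ from all the rows. *Uluru* instead corrects the FS fit using its residuals, and reaches the OLS error rate in $O(np)$ time when $n\gtrsim p^3$. However, this correction serves only one model, and repeating it for $p$ models costs $O(np^2)$ again.

We ask: **how much of the covariance matrix must be computed to fit a given family of models at full-sample accuracy?**

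Even the simplest family looks as if it needs the whole matrix. Let $w_k$ be the OLS fit on the first $k$ covariates, and let $B$ have columns $w_1,w_2-w_1,\dots,w_p-w_{p-1}$. The columns of $\mathbf XB$ are projections of $\mathbf Y$ on orthogonal lines. Hence, whenever $B$ is invertible,
$$\mathbf X^\top\mathbf X=B^{-\top}\operatorname{diag}(B^\top\mathbf X^\top\mathbf Y)\,B^{-1}.$$
So the exact nested fits give the covariance matrix after $O(np+p^3)$ further FLOPS. We show that at statistical accuracy the problem is much easier. There are three contributions.

1. **An algorithm for any family.** EllS fits any finite list of convexly constrained regressions at leading cost $O(np\Gamma)$. It learns the geometry of the family as it runs.
2. **Nested models for the price of one.** Every increasing sequence of convex models, including nested subsets and the constrained Lasso path, has small $\Gamma$. With Strassen multiplication and $R^2$ bounded away from one, the leading cost is $O(np)$.
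3. **A matching lower bound.** For Gaussian data and models with at least half the covariates, any algorithm needs $\Omega(n\Gamma)$ adaptive linear measurements. The bound holds locally, for each family and covariance.

Section 2 fixes notation and Section 3 gives the algorithm. Section 4 states the theorems, Section 5 works out two examples, and Section 6 discusses earlier work. The proofs are in the Supplementary Material that follows the references.

## 2 Notation and Preliminaries

Let $\mathbf Z=[\mathbf X,\mathbf Y]$ have rows $z_1,\dots,z_n\in\mathbb R^d$, where $d=p+1$. Assume that it has full column rank, and put $G=\mathbf Z^\top\mathbf Z/n$. We represent a coefficient vector $w$ by $v=(-w,1)$, so that
$$\|v\|_G^2:=v^\top Gv=\|\mathbf Y-\mathbf Xw\|^2/n.$$

A *model* is a nonempty closed convex set of such vectors. A *subset model* requires $w$ to vanish outside a given set of covariates. For models $K_1,\dots,K_q$, define the fits, residual scales and normalized residuals by
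$$v_j=\arg\min_{v\in K_j}\|v\|_G,\qquad \sigma_j=\|v_j\|_G,\qquad u_j=G^{1/2}v_j/\sigma_j .$$
Thus $u_i^\top u_j$ is the cosine between the residual vectors of models $i$ and $j$. The relative error of an estimate $\hat v_j$ is
$$e_j=\frac{\|\hat v_j-v_j\|_G}{\sigma_j}=\frac{\|\mathbf X(\hat w_j-w_j)\|}{\|\mathbf Y-\mathbf Xw_j\|}.$$
On this scale, the squared statistical error of OLS with $k$ covariates is about $k/n$. This is our target for $e_j^2$.

A *linear measurement* is a number $\langle A,\mathbf Z\rangle=\operatorname{tr}(A^\top\mathbf Z)$, where $A$ may depend on earlier answers and on random coins. We use exact arithmetic and charge $O(d^3)$ for a symmetric eigendecomposition. The spectral, Frobenius and Schatten-$s$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_s$. The letters $c,C$ denote positive absolute constants.

**Definition 1.** For a bounded set $U\subset\mathbb R^d$ and $s\ge1$, let
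$$\Gamma_s(U)=\min\{\|N\|_s:\ N\succeq uu^\top\text{ for all }u\in U\}.$$
For a family of models, write $\Gamma_s=\Gamma_s(\{u_1,\dots,u_q\})$ and $\Gamma=\Gamma_1$.

The constraint says that $U$ lies in the image of the unit ball under $N^{1/2}$. We always have $1\le\Gamma\le\min(q,d)$.

### 2.1 Design Matrix and Preconditioning

The data have *coherence at most $\mu$* if $z_i^\top G^{-1}z_i\le\mu d$ for all $i$. In both settings of [1], with probability at least $1-\delta$ one may take
$$\mu d=C\big(d+\ln(n/\delta)\big).\tag{1}$$

**Fixed design.** Pad $\mathbf Z$ with zero rows until $n$ is a power of two. Then multiply by a random sign matrix and by the normalized Hadamard matrix. This costs $O(nd\log n)$ and changes no fit and no relative error. Equation (1) follows from [2, Lemma 3.3].

**Sub-Gaussian random design.** Suppose the rows are i.i.d. with second moment matrix $\Sigma$, and $\Sigma^{-1/2}z_i$ has sub-Gaussian norm $O(1)$. This covers the random design model of [1] at every noise level. If $n\ge C(d+\ln(1/\delta))$, then $G\succeq\Sigma/2$ with probability at least $1-\delta/2$ [3, Theorem 5.39]. A union bound over the rows and a $1/2$-net of the sphere then gives (1), with no preconditioning.

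## 3 Ellipsoid Subsampling

The algorithms of [1] can be viewed as ways to allocate rows among the products $Gv$. FS gives every direction $v$ the same number of rows. CovS gives extra rows to the direction of the response, and *Uluru* gives them to the direction of the pilot residual.

EllS encloses the current residuals of all the models in an ellipsoid. Each axis then receives rows in proportion to its squared length.

**Algorithm 1: EllS**

**Input:** $\mathbf Z$, a coherence bound $\mu$, models $K_1,\dots,K_q$, parameters $\eta,\delta\in(0,1]$, and $s\in\{1,6/5\}$.

1. Let $\tilde G$ be the average of $z_iz_i^\top$ over $m_0=\lceil75\mu d\ln(2d/\delta)\rceil$ independent uniform rows. Stop with arbitrary output if it is singular. Set $a_j=\arg\min_{v\in K_j}\|v\|_{\tilde G}$ and $\tilde\sigma_j=\|a_j\|_{\tilde G}$.
2. For $t=1,\dots,t_*=\lceil\log_4(15/\eta)\rceil$:
   - **(a)** Put $b_j=\tilde G^{1/2}a_j/\tilde\sigma_j$. Use Lemma 2 to find $N$ with $N\succeq b_jb_j^\top$ for all $j$ and $\|N\|_s\le16\,\Gamma_s(\{b_j\})$. Diagonalize it as $N=\sum_{k=1}^d\lambda_kf_kf_k^\top$.
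   - **(b)** Set $m_k=\lceil\mu d(4^t\lambda_k+\ln 2d)\rceil$. Draw fresh independent uniform indices $i_1,i_2,\dots$, and compute
   $$g_k=\frac1{m_k}\sum_{l\le m_k}z_{i_l}\big(z_{i_l}^\top\tilde G^{-1/2}f_k\big).$$
   If $m_k\ge n$, average over all $n$ rows instead.
   - **(c)** Set $\hat G=\sum_kg_kf_k^\top\tilde G^{1/2}$. Replace each $a_j$ by the projection of $a_j-\tilde G^{-1}\hat Ga_j$ on $K_j$ in the norm $\|\cdot\|_{\tilde G}$.

**Output:** $\hat v_j=a_j$ for $j=1,\dots,q$.

Step 1 is FS. Step 2(c) is a constrained version of the *Uluru* correction, in which a single matrix $\hat G$ serves every model.

## 4 Theory

### 4.1 Fixed Design Setting

The results of this subsection need no statistical model for $\mathbf Y$.

**Theorem 1.** *Suppose $\mathbf Z$ has coherence at most $\mu$, and put $\Lambda=\ln(2d/\delta)\ln(2/\eta)$. Conditional on an event of probability at least $1-\delta$ that is determined by Step 1,*
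$$\max_j\mathbb E\,e_j^2\le\eta,\qquad \mathbb E\max_je_j^2\le C\eta\ln 2d.$$
*Under the same conditioning:*

*(a) With $s=1$, EllS makes an expected $O(\mu d\,\Gamma/\eta+\mu d^2\Lambda)$ linear measurements. It spends an expected $O(\mu d^2\Gamma/\eta+\mu d^3\Lambda)$ FLOPS on the data.*

*(b) With $s=6/5$ and Strassen multiplication, it spends an expected $O(\mu d^2\Gamma_{6/5}/\eta+\mu d^3\Lambda)$ FLOPS on the data.*

*The remaining work does not touch the data. It consists of $O((qd^2+d^3)\ln(2q)\ln(2/\eta))$ FLOPS and $O(q\ln(2/\eta))$ projections in $\mathbb R^d$.*

**Remark 1.** For $\mu=O(1)$ and $\eta=\varepsilon d/n$, the leading cost in (a) is $O(np\Gamma/\varepsilon)$. The bounds on data access do not depend on the number of models.

**Theorem 2.** *Let $K_1\subseteq\dots\subseteq K_q$, and put $L=\min\{d,\,1+\lfloor\ln(\sigma_1^2/\sigma_q^2)\rfloor\}$. For every positive definite $G$,*
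$$\Gamma\le CL\ln^2(2d/L),\qquad\Gamma_{6/5}\le CL^{5/6}.$$

**Remark 2.** If $K_1$ allows $w=0$, then $L\le1+\ln\frac1{1-R^2}$, where $R^2$ is the uncentered coefficient of determination of the full regression. For example, $R^2\le0.999$ gives $L\le7$.

For nested subsets, each model can be given an accuracy that matches its own dimension.

**Theorem 3.** *Let $\mathbf Z$ be any matrix of full column rank, let $0<\varepsilon\le1$, and suppose $p\ge\ln^2(n/\delta)$. Let $w_k$ be the OLS fit on the first $k$ covariates, and define $L$ as above for this family. Using Hadamard preconditioning and EllS, one can compute $\hat w_1,\dots,\hat w_p$ such that, conditional on an event of probability at least $1-\delta$,*
$$\mathbb E\|\mathbf X(\hat w_k-w_k)\|^2\le\varepsilon\,\frac kn\,\|\mathbf Y-\mathbf Xw_k\|^2\qquad(k=1,\dots,p),\tag{2}$$
*and the expected number of FLOPS is*
$$O\Big(np\ln n+\frac{npL^{5/6}}\varepsilon+p^3\ln^2\frac n{\varepsilon\delta}\Big).\tag{3}$$
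*With ordinary matrix multiplication, $L^{5/6}$ is replaced by $L\ln^2(2d/L)$.*

### 4.2 Random Design Setting

#### 4.2.1 Sub-Gaussian Upper Bound

**Theorem 4.** *For a sub-Gaussian random design with $n\ge Cp$, Theorem 3 holds without preconditioning and without the term $np\ln n$. The expectations are then also conditional on the data.*

#### 4.2.2 Gaussian Lower Bound

Now let the rows be i.i.d. $\mathcal N(0,\Sigma)$. Define $v_j(\Sigma)$ and $\Gamma(\Sigma)$ by putting $\Sigma$ in place of $G$. The *loss* of an algorithm at $\Sigma$ is
$$\max_j\ \mathbb E\min\left\{1,\ \frac{\|\hat v_j-v_j(\Sigma)\|_\Sigma^2}{\|v_j(\Sigma)\|^2_\Sigma}\right\}.$$
Write $\mathcal B_\rho(\Sigma_0)=\{\Sigma:(1-\rho)\Sigma_0\preceq\Sigma\preceq(1+\rho)\Sigma_0\}$. In the next two theorems, $d\ge12$ and the models are arbitrary subset models with at least $p/2$ covariates each.

**Theorem 5.** *Fix $\Sigma_0\succ0$, $0<\rho\le1/4$ and any number of rows. Suppose that, at every $\Sigma\in\mathcal B_\rho(\Sigma_0)$, an algorithm has loss at most $\eta$ and makes at most $T$ adaptive linear measurements in expectation. Then*
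$$T\ \ge\ c\,\frac{d\,\Gamma(\Sigma_0)}\eta-C\,\frac{d^2}{\rho^2}.$$

The algorithm may know $\Sigma_0$, reuse rows, mix rows within a measurement, and perform unlimited computation.

**Theorem 6.** *Suppose $d\ge\ln n$. There is an absolute constant $C_1$ such that:*

*(a) If $n\ge Cd$, then at every $\Sigma$, EllS attains loss at most $C_1d/n$ with an expected $O(n\Gamma(\Sigma)+d^2\ln^2n)$ measurements.*

*(b) If $n\ge Cd^3$ and $\rho=1/(4\sqrt d)$, then for every $\Sigma_0$, the least worst-case expected number of measurements that achieves loss $C_1d/n$ throughout $\mathcal B_\rho(\Sigma_0)$ is $\Theta(n\,\Gamma(\Sigma_0))$.*

### 4.3 Discussion

By Theorem 6, $\Gamma$ is the effective number of regressions in a family. One regression costs about $n$ measurements, and reading the whole data matrix costs $nd$. EllS attains the correct value between these extremes without being told $\Gamma$.

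Nested families are cheap because of the Pythagorean theorem. By [1, Eq. 8], CovS can handle a signal with a subsampling ratio equal to its squared size relative to the noise. Along a nested path, the squared sizes of successive increments sum to at most the total drop in residual sum of squares. So the subsampling ratios for all the increments at one scale sum to $O(L)$. At finer scales there are many increments and few rows for each. They can be processed together as a matrix product, and Strassen multiplication makes the sum over scales converge.

The results have three limits. The family must be fixed in advance, so forward stepwise selection is not covered. For the Lasso we guarantee accuracy $\varepsilon p/n$, which does not adapt to sparsity. Finally, Theorem 5 counts measurements and is not a lower bound on general arithmetic.

### 4.4 Run Time Complexity

| Method | Leading FLOPS | Order of $e_k^2$ |
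|---|---|---|
| Full covariance matrix | $np^2$, or $np^{\omega-1}$ with multiplication exponent $\omega$ | $0$ |
| FS with ratio $r$ | $rnp^2$ | $k/(rn)$ |
| *Uluru* for each model | $np^2$ | $k/n$ |
| **EllS** | $npL\ln^2(2d/L)$ | $k/n$ |
| **EllS with Strassen** | $npL^{5/6}$ | $k/n$ |

Table 1: Fitting all $p$ nested regressions on sub-Gaussian data with large $n$.

A product $\mathbf Z_I^\top(\mathbf Z_Iv)$ over $|I|\ge d$ rows amounts to at most $2|I|$ measurements. Evaluated in the ordinary way, it costs $\Theta(|I|d)$ FLOPS. Thus, in the setting of Theorem 6(b), the cost $np\Gamma$ is optimal among algorithms that access the data only through such products.

## 5 Examples

We report no numerical experiments. Instead we compute $\Gamma$ for two synthetic problems. In both, the covariates are independent standard normals and $y=x^\top w^\star+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$.

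### 5.1 Nested Models

**Proposition 1.** *For each integer $1\le L\le d$ there is a $w^\star$ with the following properties. The residual variances of the nested models differ by a factor less than $e^L$, and the nested models with $k\ge p/2$ covariates have $\Gamma\ge cL\ln^2(2d/L)$.*

Take $\rho=1/4$ in Theorem 5. On this neighborhood, the logarithm of the variance ratio grows by less than one. Theorems 2, 5 and 6(a) then show that, for $d\ge\ln n$ and $n\ge Cd^2\ln^2n$, the worst-case measurement cost of these nested models is
$$\Theta\big(nL\ln^2(2d/L)\big).$$
Both logarithms are therefore necessary. Also, the cost of *Uluru* does not depend on the signal-to-noise ratio, but the measurement cost of a nested family must.

### 5.2 All Subsets

**Proposition 2.** *Let the entries of $w^\star$ be equal, and let $\beta=\|w^\star\|^2/\sigma^2\le1$. The family of all subsets has $\Gamma=\Theta(1+p\beta)$. So does the family of subsets of size at least $p/2$.*

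By Theorem 6(b), the cost is $\Theta(n+\beta np)$ measurements. This is what CovS spends at the ratio $r=\beta$ of [1, Eq. 8]. For a single regression, *Uluru* removes that dependence on the signal. For all subsets, no algorithm can remove it.

## 6 Related Work

**One regression.** Sketched preconditioners solve one problem in nearly linear time [7, 8], whereas solving only the sketched problem loses statistical efficiency [9, 10]. Step 2(c) is the iterative Hessian sketch step of [9] with an estimated gradient. Geometrically growing gradient samples appear in [11]. Applied to each model in turn, these methods cost at least $np^2$ for the nested family.

Forming $G$ by blocked fast multiplication costs $np^{5/4+o(1)}$ under the recently announced bound $\omega\le9/4$ [12]. Rectangular methods improve the exponent, but we know of none that reaches $np\operatorname{polylog}(n)$ for $n$ polynomial in $p$.

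**Many regressions.** The closest result we know is that of Wang and Pilanci [13], who compute the ridge path in nearly linear time. For ridge regression their precision is much higher than ours. Their method expands the iterates as polynomials in the ridge parameter, and does not extend in that form to subsets or general convex constraints.

The proof of Theorem 2 uses dyadic chaining, as in the Rademacher–Menshov inequality, multilevel Monte Carlo for parametric integrals [14], and private counting [15]. Haas, Giles and Nakatsukasa [16] apply multilevel Monte Carlo across sketch sizes for one regression and find no gain. Our levels run across models.

**Ellipsoids.** The quantity $\Gamma$ is not new. It is a squared factorization norm that governs noise addition in differential privacy [17, 18]. Its triangle inequality and dual bound appear there, as does the idea of deducing an enclosing ellipsoid from one-dimensional variance bounds. Lemma 2 uses Clarkson's reweighting method [19]. Our contribution is to show that $\Gamma$, evaluated at the unknown residuals, determines the cost of regression.

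**Lower bounds.** We use the van Trees argument [20]. Earlier bounds concern covariance estimation from separately compressed rows [21] and adaptive recovery of a low-rank matrix from noisy measurements [22]. Lemma 5 treats exact adaptive measurements of the entire data matrix.

## 7 Conclusion

For a family of regressions, the single subsampling ratio of [1] should be replaced by one ratio for each axis of an ellipsoid around the residuals. For large subset models on Gaussian data, the resulting algorithm is optimal in linear measurements up to a constant. For bounded signal-to-noise ratio and sufficiently tall sub-Gaussian data, it fits all nested regressions in time proportional to the size of the input.

# Supplementary Material

We use two standard facts about independent $d\times d$ random matrices.

**Fact 1** (matrix Chernoff [4]). *If $0\preceq S_l\preceq bI$ and $\mathbb ES_l=I$, then for $0<x<1$,*
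$$\mathbb P\Big(\Big\|\frac1m\sum_{l\le m}S_l-I\Big\|>x\Big)\le2d\,e^{-mx^2/(3b)}.$$

**Fact 2** ([5]). *Let $\Omega=\sum_lS_l$, where $\mathbb ES_l=0$ and $\|S_l\|\le b$. If $\mathbb E\,\Omega\Omega^\top$ and $\mathbb E\,\Omega^\top\Omega$ have norm at most $\nu$, then $\mathbb E\|\Omega\|^2\le C(\nu\ln2d+b^2\ln^22d)$.*

## A Properties of Enclosing Ellipsoids

**Lemma 1.** *Let $\alpha=s/(s+1)$.*

1. *For a matrix $A$ and scalars $|c_u|\le b$, we have $\Gamma_s(\{c_uAu:u\in U\})\le b^2\|A\|^2\,\Gamma_s(U)$.*
2. *$\Gamma_s(U+V)^{1/2}\le\Gamma_s(U)^{1/2}+\Gamma_s(V)^{1/2}$.*
3. *If $U$ spans at most $k$ dimensions and its elements have norm at most $b$, then $\Gamma_s(U)\le b^2k^{1/s}$.*
4. *If $M=\mathbb E\,uu^\top$ for a distribution on $U$, then $\Gamma_s(U)\ge(\operatorname{tr}M^\alpha)^{1/\alpha}$.*

*Proof.* For part 1, use $b^2ANA^\top$. For part 2, use
$$(u+v)(u+v)^\top\preceq uu^\top/\theta+vv^\top/(1-\theta)$$
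and optimize over $\theta\in(0,1)$. For part 3, use $b^2$ times the projector on the span.

For part 4, it suffices by continuity to consider a feasible $N\succ0$. Then $u^\top N^{-1}u\le1$ on $U$, so $\|N^{-1/2}M^{1/2}\|_F\le1$. Since $\frac1{2\alpha}=\frac1{2s}+\frac12$, Hölder's inequality for Schatten norms gives $\|M^{1/2}\|_{2\alpha}\le\|N^{1/2}\|_{2s}$. Squaring proves the claim. ∎

**Lemma 2.** *Given nonzero $b_1,\dots,b_q$, one can find $N$ with $N\succeq b_jb_j^\top$ for all $j$ and $\|N\|_s\le16\,\Gamma_s(\{b_j\})$, using $O((qd^2+d^3)\ln2q)$ FLOPS.*

*Proof.* Give each point weight one, and run $J=\lceil5\ln2q\rceil$ rounds. In round $i$, let $M$ be the weighted average of the $b_jb_j^\top$, and put
$$N_i=(\operatorname{tr}M^\alpha)\,M^{1-\alpha}.$$
Then $\|N_i\|_s=(\operatorname{tr}M^\alpha)^{1/\alpha}\le\Gamma_s(\{b_j\})$ by Lemma 1(4). Every $b_j$ lies in the range of $N_i$, and the weighted average of $b_j^\top N_i^+b_j$ equals one.

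Double the weights of the points with $b_j^\top N_i^+b_j>8$. These carry at most one eighth of the weight, so the final total weight is at most $q(9/8)^J<2^{J/2}$. Each point is therefore doubled in fewer than half the rounds. In every other round, $8N_i\succeq b_jb_j^\top$. Take $N=\frac{16}J\sum_iN_i$. ∎

## B Proofs of the Upper Bounds

Apply Fact 1 to the matrices $G^{-1/2}z_iz_i^\top G^{-1/2}$. With probability at least $1-\delta$, it gives $\frac45G\preceq\tilde G\preceq\frac65G$. Fix a pilot sample with this property.

In Lemma 3 and Section B.1 we change coordinates by $z\mapsto\tilde G^{-1/2}z$ and $v\mapsto\tilde G^{1/2}v$. This preserves residuals, relative errors and $\Gamma_s$. In the new coordinates,
$$\tilde G=I,\qquad\tfrac34I\preceq G\preceq\tfrac54I,\qquad\|z_i\|^2\le\tfrac54\mu d.\tag{4}$$

**Lemma 3.** *In stage $t$, conditional on the earlier stages,*
$$\max_j\mathbb E\|(\hat G-G)b_j\|^2\le2\cdot4^{-t},\qquad\mathbb E\max_j\|(\hat G-G)b_j\|^2\le C4^{-t}\ln2d.$$

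*Proof.* Let $\Omega=(\hat G-G)N^{1/2}$. The directions with $m_k\ge n$ are computed exactly. Hence $\Omega=\sum_l\Psi_lP_l$, where
$$\Psi_l=z_{i_l}z_{i_l}^\top-G,\qquad P_l=\sum_{k:\ l\le m_k<n}\frac{\sqrt{\lambda_k}}{m_k}f_kf_k^\top.$$
The choice of $m_k$ gives
$$\sum_lP_l^2\preceq\sum_k\frac{\lambda_k}{m_k}f_kf_k^\top\preceq\frac{4^{-t}}{\mu d}I,\qquad\|P_l\|\le\frac{2^{-t}}{\mu d\sqrt{\ln2d}}.$$
The $\Psi_l$ are i.i.d. with mean zero. By (4), $\|\Psi_l\|\le\frac54\mu d$ and $\mathbb E\Psi_l^2\preceq2\mu d\,I$. Consequently,
$$\mathbb E\,\Omega^\top\Omega=\sum_lP_l(\mathbb E\Psi_l^2)P_l\preceq2\cdot4^{-t}I,$$
$$\mathbb E\,\Omega\Omega^\top=\mathbb E\Big[\Psi_1\Big(\sum_lP_l^2\Big)\Psi_1\Big]\preceq2\cdot4^{-t}I.$$
Since $b_jb_j^\top\preceq N$, we can write $b_j=N^{1/2}y_j$ with $\|y_j\|\le1$. Then $(\hat G-G)b_j=\Omega y_j$. The first claim follows from the bound on $\mathbb E\,\Omega^\top\Omega$, and the second from Fact 2. ∎

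### B.1 Proof of Theorem 1

**Error.** Let $\xi_{j,t}=\|a_j-v_j\|/\tilde\sigma_j$ after stage $t$. By (4),
$$\tfrac34\tilde\sigma_j^2\le\sigma_j^2\le\tfrac54\tilde\sigma_j^2,\qquad \|v_j\|^2\le\tfrac53\tilde\sigma_j^2.$$
Initially $a_j$ is the projection of the origin on $K_j$. So $\|a_j-v_j\|^2\le\|v_j\|^2-\|a_j\|^2$, and $\xi_{j,0}\le1$.

By optimality, $v_j$ is the projection of $v_j-Gv_j$ on $K_j$. Projections are nonexpansive and $\|I-G\|\le1/4$. Therefore
$$\xi_{j,t}\le\tfrac14\xi_{j,t-1}+\|(\hat G-G)b_j\|.$$
Apply Minkowski's inequality and Lemma 3 to this recursion, and also to its maximum over $j$. Induction on $t$ gives
$$\mathbb E\,\xi_{j,t}^2\le9\cdot4^{-t},\qquad\mathbb E\max_j\xi_{j,t}^2\le C4^{-t}\ln2d.\tag{5}$$
Both error bounds follow, because $e_j^2\le\frac53\xi_{j,t_*}^2$ and $15\cdot4^{-t_*}\le\eta$.

**Sample sizes.** In stage $t$, the point $b_j$ is within distance $\xi_{j,t-1}$ of $v_j/\tilde\sigma_j=(\sigma_j/\tilde\sigma_j)G^{-1/2}u_j$. Lemma 1(1–3) gives
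$$\|N\|_s\le16\,\Gamma_s(\{b_j\})\le C\big(\Gamma_s+d\max_j\xi_{j,t-1}^2\big).$$
Let $m^{(t)}=(m_1,\dots,m_d)$ be the vector of sample sizes. By (5), its $\ell_s$ norm has expectation at most $C\mu d(4^t\Gamma_s+d\ln2d)$. Summing over the stages,
$$\mathbb E\sum_t\|m^{(t)}\|_s\le C\mu\big(d\,\Gamma_s/\eta+d^2\Lambda\big).\tag{6}$$

**Part (a).** To obtain $g_k$, measure at most $m_k$ inner products with rows. Then measure the $d$ coordinates of the resulting combination of rows. This takes at most $2m_k$ measurements and $O(m_kd)$ FLOPS. The pilot takes $m_0d$ measurements and $O(m_0d^2)$ FLOPS. Now apply (6) with $s=1$.

**Part (b).** Sort the sample sizes in decreasing order, so that $m_k\le k^{-5/6}\|m^{(t)}\|_{6/5}$. For $b=1,2,4,\dots$, process the directions $b\le k<2b$ together, as follows.

Multiply the sampled rows by the matrix of these directions. In column $k$, set the entries beyond row $m_k$ to zero. Then multiply by the transpose of the sampled rows and rescale the columns. Directions with $m_k\ge n$ are treated in the same way using all the rows.

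Each product has dimensions at most $m_b$, $d$ and $b$, where $b\le d\le m_b$. Strassen's algorithm [6] on $b\times b$ blocks computes it in $O(m_bd\,b^{\log_27-2})$ FLOPS. Since $\log_27-2<5/6$, the stage costs
$$O\Big(d\,\|m^{(t)}\|_{6/5}\sum_{b=1,2,4,\dots}b^{\log_27-2-5/6}\Big)=O\big(d\,\|m^{(t)}\|_{6/5}\big).$$
Now apply (6) with $s=6/5$.

Apart from the projections, the remaining work in each stage is dominated by Lemma 2. ∎

### B.2 Proof of Theorem 2

If $L=d$, use Lemma 1(3). Otherwise put $\tau_j=\ln(\sigma_1^2/\sigma_j^2)\in[0,L)$.

For $i<j$ we have $v_i\in K_j$, so optimality of $v_j$ gives $v_j^\top G(v_i-v_j)\ge0$. Hence $u_i^\top u_j\ge\sigma_j/\sigma_i$, and
$$\|u_i-u_j\|^2\le2(1-\sigma_j/\sigma_i)\le\tau_j-\tau_i.\tag{7}$$

Let $J=\lceil\log_2(d/L)\rceil$. For $0\le l\le J$, divide $[0,L)$ into $L2^l$ intervals of length $2^{-l}$. Choose one representative model in each interval that contains some $\tau_j$. Let $u_j^{(l)}$ be the normalized residual of the representative for $\tau_j$. Then
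$$u_j=u_j^{(0)}+\sum_{l=1}^J\big(u_j^{(l)}-u_j^{(l-1)}\big)+\big(u_j-u_j^{(J)}\big).$$
As $j$ varies, the term of level $l\in\{0,\dots,J\}$ takes at most $L2^l$ values. By (7), its squared norm is at most $2^{1-l}$. The last term has squared norm at most $2^{-J}$ and lies in dimension $d\le L2^J$. Lemma 1(2–3) gives
$$\Gamma_s^{1/2}\le2\sum_{l=0}^J\big(2^{1-l}(L2^l)^{1/s}\big)^{1/2}.$$
For $s=1$ this yields $\Gamma\le8L(J+1)^2$. For $s=6/5$ the series is geometric, and $\Gamma_{6/5}\le CL^{5/6}$. ∎

### B.3 Proof of Theorems 3 and 4

Put $p_{-1}=0$ and $p_i=\min(2^i,p)$ for $0\le i\le\lceil\log_2p\rceil$. In run $i$, apply EllS to the response and the first $p_i$ covariates. Use the models with $p_{i-1}<k\le p_i$, and set $\eta_i=\varepsilon p_i/(2n)$. The runs use independent samples. Since $\eta_i\le\varepsilon k/n$, Theorem 1 gives (2).

Divide $\delta$ equally among the coherence events and pilot events of all the runs. In either setting of Section 2.1, the coherence $\mu_i$ of run $i$ satisfies $\mu_i(p_i+1)\le C(p_i+\ln(n/\delta))$. For a fixed design, one Hadamard transform serves every run. Since $p\ge\ln^2(n/\delta)$, we have $\sum_i\mu_i(p_i+1)=O(p)$.

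Each run uses a subfamily of the nested residuals, so its $\Gamma_s$ is at most that of the whole family. The leading terms in Theorem 1 therefore sum to $O(np\Gamma_s/\varepsilon)$, which Theorem 2 bounds.

Each projection is a linear solve with a leading principal block of $\tilde G$. It costs $O(p_i^2)$ after one Cholesky factorization. The other terms thus sum to $O(p^3\ln^2(n/(\varepsilon\delta)))$. ∎

## C Proofs for the Gaussian Setting

Change coordinates so that $\Sigma_0=I$. Linear measurements remain linear. After rescaling by its residual scale at $\Sigma_0$, each subset model has the form $u+V$. Here $u$ is its normalized residual, and $V\perp u$ is a subspace whose dimension is the number of covariates in the model.

Let $P$ be the projector on $V$. Write $\Sigma=I+F$ and $\Pi=(P\Sigma P)^+$. The fit and its derivative in a symmetric direction $\Delta$ are
$$v(\Sigma)=u-\Pi Fu,\qquad\partial_\Delta v=-\Pi\Delta v.\tag{8}$$

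**Lemma 4.** *If $\Sigma\in\mathcal B_\rho(\Sigma_0)$ with $\rho\le1/4$, then*
$$\|v_j(\Sigma)-v_j(\Sigma_0)\|_{\Sigma_0}\le\tfrac43\rho\,\|v_j(\Sigma_0)\|_{\Sigma_0},\qquad\Gamma(\Sigma)\le C\big(\Gamma(\Sigma_0)+\rho^2d\big).$$

*Proof.* The first bound follows from (8) and $\|\Pi\|\le4/3$. The normalized residual at $\Sigma$ is $\Sigma^{1/2}v/\|v\|_\Sigma$, and $\|v\|_\Sigma^2\ge3/4$. Lemma 1(1–3) then gives the second bound. ∎

The next lemma shows that any adaptive algorithm has, in effect, a fixed allocation of samples to directions.

**Lemma 5.** *There is a prior on $\mathcal B_\rho(I)$, invariant under orthogonal conjugation, with the following property. Suppose an algorithm makes at most $T$ measurements in expectation. Then there is a matrix $W\succ0$ with $\operatorname{tr}W\le C(T+d^2/\rho^2)$ such that*
$$(\mathbb E\,\partial_\Delta\psi)^2\le\mathbb E(\hat\psi-\psi)^2\cdot\operatorname{tr}(W\Delta^2)\tag{9}$$
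*for every symmetric $\Delta$, every smooth real function $\psi(\Sigma)$, and every bounded function $\hat\psi$ of the algorithm's answers and coins. The expectations include the prior.*

*Proof.* **The prior.** On symmetric matrices, put $\varphi(F)=\exp(-C_2d\|F\|_F^2/\rho^2)$. Choose the constant $C_2$ so that $\|F\|\le\rho/2$ with probability at least $1/2$ under the Gaussian density proportional to $\varphi^2$.

Let $\chi(F)=\min\{1,(2-2\|F\|/\rho)_+\}$, and take the prior density $\pi\propto(\chi\varphi)^2$. It is Lipschitz and supported on $\|F\|\le\rho$. Its Fisher information in direction $\Delta$ is
$$\frac{4\int(\partial_\Delta(\chi\varphi))^2}{\int(\chi\varphi)^2}\le8\,\mathbb E_{\varphi^2}\Big(\frac{2\|\Delta\|}\rho+\frac{2C_2d}{\rho^2}|\langle F,\Delta\rangle|\Big)^2\le\frac{Cd}{\rho^2}\operatorname{tr}\Delta^2.\tag{10}$$

**The score of the answers.** Condition on $\Sigma$ and on the coins. Write $\mathbf Z=\Xi\Sigma^{1/2}$, where $\Xi$ is standard Gaussian, and put $D=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. If $f_\Sigma$ is the density of $\mathbf Z$, then
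$$\partial_\Delta\ln f_\Sigma(\mathbf Z)=\tfrac12\big(\langle\Xi,\Xi D\rangle-n\operatorname{tr}D\big).$$

Discard measurements that are linear combinations of earlier ones, and apply Gram–Schmidt to the rest as functionals of $\Xi$. The answers are then equivalent to $\zeta_t=\langle B_t,\Xi\rangle$ for $t\le\tau$, where $\tau\le nd$. The $B_t$ are orthonormal, and each is determined by the earlier answers. Put $B_t=0$ for $t>\tau$, and let
$$M_t=\sum_{i\le t}\zeta_iB_i,\qquad M=M_{nd}.$$

By induction, given the first $t$ answers, $\Xi-M_t$ is standard Gaussian on the orthogonal complement of $B_1,\dots,B_t$. In particular, $\zeta_t$ is conditionally standard normal on $\{t\le\tau\}$, and $M_t$ is a martingale. The conditional expectation of the score given all the answers is therefore
$$\begin{aligned}S&=\tfrac12\Big(\langle M,MD\rangle-\sum_t\langle B_t,B_tD\rangle\Big)\\&=\sum_t\Big[\tfrac12(\zeta_t^2-1)\langle B_t,B_tD\rangle+\zeta_t\langle B_t,M_{t-1}D\rangle\Big].\end{aligned}$$
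The summands are martingale differences, so
$$\mathbb ES^2=\mathbb E\sum_t\Big[\tfrac12\langle B_t,B_tD\rangle^2+\langle B_t,M_{t-1}D\rangle^2\Big].$$

The first term in the bracket is at most $\frac12\|B_tD\|_F^2$. For the second, note that $\langle B_t,M_{t-1}D\rangle$ is the conditional expectation of $\langle B_t,MD\rangle$ given the first $t-1$ answers. Jensen's inequality, followed by Bessel's inequality on each sample path, gives
$$\mathbb E\sum_t\langle B_t,M_{t-1}D\rangle^2\le\mathbb E\sum_t\langle B_t,MD\rangle^2\le\mathbb E\|MD\|_F^2=\mathbb E\sum_t\|B_tD\|_F^2.$$

Now use $\|\Sigma^{-1}\|\le4/3$, and average over the coins and the prior. We obtain
$$\mathbb ES^2\le\operatorname{tr}(W_0\Delta^2),\qquad W_0=2\,\mathbb E\sum_t\Sigma^{-1/2}B_t^\top B_t\Sigma^{-1/2}.\tag{11}$$
The matrix $W_0$ does not depend on $\Delta$, and $\operatorname{tr}W_0\le8T/3$.

**Conclusion.** Integration by parts in $\Sigma$ gives
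$$\mathbb E\,\partial_\Delta\psi=\mathbb E\big[(\hat\psi-\psi)\,\partial_\Delta\ln(\pi f_\Sigma)\big]=\mathbb E\big[(\hat\psi-\psi)(\partial_\Delta\ln\pi+S)\big].$$
The two scores are uncorrelated, because $\mathbb E[S\mid\Sigma]=0$. The Cauchy–Schwarz inequality, (10) and (11) now give (9) with $W=W_0+(Cd/\rho^2)I$. ∎

### C.1 Proof of Theorem 5

Take the prior and the matrix $W$ from Lemma 5. Put $\theta=12\operatorname{tr}W/d$ and $N=W+\theta I$. We show that a multiple of $N$ encloses every normalized residual.

Fix a model $u+V$. By Lemma 4, $\|v(\Sigma)-u\|\le1/3$. Project the algorithm's estimate on the ball of radius $1/3$ around $u$, and call the result $\hat v$. Since $\Sigma\succeq\frac34I$ and $\|v\|_\Sigma^2\le\frac54$, the assumption on the loss gives
$$\mathbb E\|\hat v-v\|^2\le2\eta.\tag{12}$$

Let $h=N^{-1}u$. An orthonormal basis of $V\cap h^\perp$ has at least $d/3-1$ elements. At most $d/12$ of them satisfy $x^\top Wx>\theta$, so at least $d/6$ satisfy $x^\top Wx\le\theta$.

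Take one such $x$, and set $\Delta=xh^\top+hx^\top$. Then $\Delta^2=\|h\|^2xx^\top+hh^\top$, so
$$\operatorname{tr}(W\Delta^2)\le h^\top Nh=u^\top N^{-1}u.\tag{13}$$

Let $\psi=x^\top v(\Sigma)$. By (8),
$$-\partial_\Delta\psi=\phi(F,h):=(x^\top\Pi x)(h^\top v)+(x^\top\Pi h)(x^\top v).$$
Let $Q$ be the orthogonal map equal to $I$ on the span of $x$ and $u$, and to $-I$ on its orthogonal complement. It preserves the model, so $\phi(QFQ,h)=\phi(F,Qh)$. The prior is invariant and $\phi$ is linear in $h$. Inside the expectation we may therefore replace $h$ by $(h+Qh)/2=(h^\top u)u$. Since $\Pi u=0$ and $u^\top v=1$,
$$|\mathbb E\,\partial_\Delta\psi|=(h^\top u)\,\mathbb E\,x^\top\Pi x\ge\tfrac45\,u^\top N^{-1}u.$$

By (9) and (13), $\mathbb E(x^\top(\hat v-v))^2\ge\frac{16}{25}u^\top N^{-1}u$. Sum over the orthonormal choices of $x$ and use (12). This gives
$$u^\top N^{-1}u\le19\eta/d.$$
The same $N$ serves every model, so $(19\eta/d)N$ is feasible in Definition 1. Since $\operatorname{tr}N=13\operatorname{tr}W$,
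$$\Gamma(\Sigma_0)\le\frac{C\eta}d\Big(T+\frac{d^2}{\rho^2}\Big).$$
Rearranging proves the theorem. ∎

### C.2 Proof of Theorem 6

(a) Run EllS with $s=1$, $\eta=d/n$, $\delta=1/n$, and $\mu$ a sufficiently large constant. Let $\kappa=\|\Sigma^{-1/2}G\Sigma^{-1/2}-I\|$. By [3, Theorem 5.39], $\mathbb E\kappa^2\le Cd/n$. Outside an event of probability $O(1/n)$, we have $\kappa\le1/4$, the coherence bound holds, and the pilot succeeds.

On this good event, apply Lemma 4 to $G\in\mathcal B_\kappa(\Sigma)$. The relative error against $v_j(\Sigma)$ is at most $C(e_j+\kappa)$, and $\Gamma(G)\le C(\Gamma(\Sigma)+\kappa^2d)$. Theorem 1 then gives both claimed bounds.

On the exceptional event the loss is at most one, and at most $m_0d+2ndt_*$ measurements are made. These contributions are absorbed in the bounds.

(b) By Lemma 4, $\Gamma(\Sigma)\le C\Gamma(\Sigma_0)$ throughout the neighborhood. Part (a) therefore gives the upper bound, since $d^2\ln^2n=O(n)$. Theorem 5 gives $T\ge cn\Gamma(\Sigma_0)-Cd^3$. As $\Gamma(\Sigma_0)\ge1$, this is $\Omega(n\Gamma(\Sigma_0))$ once $n/d^3$ exceeds a large enough constant. ∎

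## D Proofs for the Examples

### D.1 Proof of Proposition 1

There are $q=\lfloor p/2\rfloor+1\ge d/2$ nested models with $k\ge p/2$. Set the first $\lceil p/2\rceil$ coefficients to zero. Choose the others so that each added covariate multiplies the residual standard deviation by $\gamma=e^{-L/(2q)}$. The residual variances then differ by less than a factor $e^L$. The normalized residuals have Gram matrix $A_{ij}=\gamma^{|i-j|}$.

The matrix $(1-\gamma^2)A^{-1}$ is tridiagonal. Its off-diagonal entries are $-\gamma$, and its diagonal entries are $1+\gamma^2$, except that the first and last equal $1$. It is therefore dominated by the tridiagonal Toeplitz matrix whose eigenvalues are
$$1+\gamma^2-2\gamma\cos\frac{\pi k}{q+1}\le\frac{\pi^2(L+k)^2}{q^2},\qquad k=1,\dots,q.$$
Also $1-\gamma^2\ge L/(4q)$. Hence the $k$th largest eigenvalue of $A/q$ is at least $cL/(L+k)^2$.

These are the nonzero eigenvalues of $\frac1q\sum_ju_ju_j^\top$. By Lemma 1(4),
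$$\Gamma\ge cL\Big(\sum_{k=1}^q\frac1{L+k}\Big)^2\ge c'L\ln^2(2d/L).\qquad∎$$

### D.2 Proof of Proposition 2

Identify the orthonormal random variables $x_1,\dots,x_p,\epsilon/\sigma$ with the standard basis $\mathbf e_1,\dots,\mathbf e_d$. The residual of a subset $S$, divided by $\sigma$, is
$$r_S=\mathbf e_d+\sqrt{\beta/p}\,\sum_{k\le p,\ k\notin S}\mathbf e_k.$$
Since $1\le\|r_S\|^2\le2$, normalization changes $\Gamma$ by at most a factor of two.

Every $r_S$ is within distance $\sqrt\beta$ of $\mathbf e_d$. Lemma 1(2–3) gives the upper bound $O(1+p\beta)$.

For the lower bound, let $S$ contain the first $\lceil p/2\rceil$ covariates, and each of the others independently with probability $1/2$. Then $\mathbb E\,r_Sr_S^\top\succeq\operatorname{Cov}(r_S)$, and this covariance has $\lfloor p/2\rfloor$ eigenvalues equal to $\beta/(4p)$. Lemma 1(4) gives $\Gamma\ge cp\beta$. Together with $\Gamma\ge1$, this proves the claim. ∎
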